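\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{On-line regression in reproducing kernel Hilbert spaces:
optimal regret terms to within an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study on-line regression under the square loss, without stochastic
assumptions, when the benchmark class is a reproducing kernel Hilbert space.
Let $Y$ bound the labels, $c^2$ the diagonal of the kernel, and $d$ the norm of
a prediction rule. Vovk showed that a regret term with leading part
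$2Ycd\sqrt N$ can be guaranteed for all $d$ and all numbers of rounds $N$ at
once, and that in general no algorithm can guarantee less than
$2Ycd\sqrt N-c^2d^2$. We find what has to be added to this lower bound.
For $Y\le cd\le Y\sqrt N$ the answer is, to within $21Y^2$, the code length
$2Y^2\ln(1/p_j)$, where $j=\lceil(Y\sqrt N/(cd))^{1/2}\rceil$ and $p$ is a
probability distribution on the positive integers: every $p$ is realized by an
algorithm, and every algorithm is matched by some $p$. Our algorithms are told
none of $Y$, $c$, $d$, $N$. It follows that not knowing $d$ costs
$\frac12Y^2\ln N+O(Y^2)$, and that not knowing $N$ costs
$Y^2(\frac12\ln N+(2+o(1))\ln\ln N)$, whether or not $d$ is known.
\end{abstract}

\section{Introduction}\label{sec:intro}

In competitive on-line regression one tries to predict the labels of an
arbitrary sequence of objects nearly as well as every prediction rule in a
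benchmark class. When the class is a ball in a Hilbert space, gradient descent
achieves an excess loss of order $\sqrt N$ over $N$ rounds \cite{CLW,ACG}.
Vovk \cite{V05} replaced the ball by a whole reproducing kernel Hilbert space
(RKHS), and showed that the optimal leading term can be attained without knowing
either $N$ or the norm of the prediction rule.

This leaves open what the lack of knowledge costs. In the notation of the
abstract, the best upper bound in \cite{V05} exceeds the lower bound by an amount
of order $c^2d^2+Y^2\ln N$. The lower bound holds even for algorithms that know
$N$ and $d$, so it cannot detect a price of adaptation. As far as we know, later
work has not narrowed this gap.

We close the gap to within an absolute constant times $Y^2$, and we drop the
assumption that bounds on the labels and on the kernel are known. At this
accuracy there is no single best regret term, since an algorithm can favour some
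pairs $(N,d)$ at the expense of others. For $cd\ge Y$ we describe all possible
trade-offs. They are governed by Kraft's inequality, as in coding.

The main results, Theorems \ref{thm:1}--\ref{thm:3}, are stated in
\S\ref{sec:main}. In \S\ref{sec:price} we deduce an explicit regret term, the
price of not knowing the norm, and an integral test for the price of not knowing
the horizon. Earlier work is discussed in \S\ref{sec:comp}. The proofs occupy
\S\S\ref{sec:p1}--\ref{sec:p3}, and \S\ref{sec:alg} spells out the algorithms.

The two techniques of \cite{V05}, defensive forecasting \cite{VTS} and the
Aggregating Algorithm \cite{V01}, are used there separately. We use them together:
Vovk's defensive forecaster is started from a shifted position, and the shifts
are aggregated. The lower bound uses a new strategy for Reality, in which
orthogonal objects are slightly tilted towards the rule that fits the past.

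\section{Main results}\label{sec:main}

The protocol is that of \cite{V05}, except that the labels are unrestricted.

\begin{tabbing}
\quad\=\quad\=\kill
\>FOR $n=1,2,\dots$:\\
\>\>Reality chooses an object $x_n\in\X$.\\
\>\>Predictor chooses a prediction $\mu_n\in\R$.\\
\>\>Reality chooses a label $y_n\in\R$.\\
\>END FOR.
\end{tabbing}
Both players see all earlier moves. An \emph{algorithm} is a deterministic
strategy for Predictor, and a \emph{prediction rule} is a function $D:\X\to\R$.
We write
\[
\Loss_N:=\sum_{n=1}^N(y_n-\mu_n)^2,\qquad
\Loss_N(D):=\sum_{n=1}^N(y_n-D(x_n))^2,
\]
and call an upper bound on $\Loss_N-\Loss_N(D)$ a \emph{regret term}.

\subsection*{The benchmark class}

Let $\F$ be an RKHS on $\X$ with kernel $\kk$. Thus
$\kk_x:=\kk(x,\cdot)\in\F$, $D(x)=\langle D,\kk_x\rangle$ for $D\in\F$, and
$\|\kk_x\|^2=\kk(x,x)$. Our regret terms involve positive numbers $Y,c,d$ such that
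\begin{equation}\label{eq:bounds}
\max_{n\le N}|y_n|\le Y,\qquad
\max_{n\le N}\kk(x_n,x_n)\le c^2,\qquad
\|D\|\le d.
\end{equation}
These numbers may be chosen after round $N$. Throughout the paper,
\begin{equation}\label{eq:utw}
u:=\frac{cd}{Y},\qquad
t:=\biggl(\frac{\sqrt N}{u}\biggr)^{1/2},\qquad
w:=\max(1,1/u),
\end{equation}
and
\[
V(N,d):=\begin{cases}
2Ycd\sqrt N-c^2d^2&\text{if }u\le\sqrt N,\\
Y^2N&\text{if }u\ge\sqrt N.
\end{cases}
\]
The function $V$ is the lower bound of \cite{V05}, Theorem 4, which goes back to
\cite{CLW}.

\subsection*{Main theorems}

The first theorem has one parameter besides the kernel, a prior distribution
for $t$.

\begin{theorem}\label{thm:1}
Let $\F$ be an RKHS on $\X$ and $P$ a Borel probability measure on $(0,\infty)$.
There is an algorithm, depending only on $\F$ and $P$, which guarantees
\begin{equation}\label{eq:main1}
\Loss_N\le\Loss_N(D)+V(N,d)+2Y^2\ln\frac1{P([t,t+w])}+9Y^2
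\end{equation}
and $\Loss_N\le Y^2(N+4)$ for all $N$, all $D\in\F$, and all $Y,c,d$
satisfying \eqref{eq:bounds}.
\end{theorem}

The same method gives a regret term in which the loss of $D$ replaces $N$.

\begin{theorem}\label{thm:2}
Let $\F$ be an RKHS on $\X$. There is an algorithm, depending only on $\F$, which
guarantees
\begin{multline}\label{eq:main2}
\Loss_N\le\bigl(\sqrt\Lambda+cd\bigr)^2
+Y^2\ln\Bigl(1+\frac{cd\sqrt\Lambda}{Y^2}\Bigr)\\
+4Y^2\ln\Bigl(2+\Bigl|\ln\frac{cd}{\sqrt\Lambda}\Bigr|\Bigr)+4Y^2
\end{multline}
for all $N$, all $D\in\F$, all $Y,c,d$ satisfying \eqref{eq:bounds}, and all
positive $\Lambda\ge\Loss_N(D)$.
\end{theorem}

For the converse to Theorem \ref{thm:1}, fix $Y,c>0$. Let $\X$ be the closed ball
of radius $c$ about the origin in $\ell^2$, and let $\F$ consist of the functions
$x\mapsto\langle v,x\rangle$, $v\in\ell^2$, with norm $\|v\|$. The
\emph{worst-case regret} of an algorithm is
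\[
R(N,d):=\sup\bigl(\Loss_N-\Loss_N(D)\bigr),
\]
where the supremum is over all sequences of $N$ examples in $\X\times[-Y,Y]$ and
all $D\in\F$ with $\|D\|\le d$. The symbol $R$ always refers to this RKHS, and
the algorithm may depend on $Y$ and $c$.

\begin{theorem}\label{thm:3}
For every algorithm and every $\delta\in(0,1]$ there is a probability
distribution $(p_j)_{j\ge1}$ such that
\begin{equation}\label{eq:main3}
R(N,d)\ge V(N,d)+2Y^2\ln\frac1{p_{\lceil\delta t\rceil}}-12Y^2
\end{equation}
for all $N$ and all $d\ge\delta Y/c$.
\end{theorem}

Theorems \ref{thm:1} and \ref{thm:3} show that no regret term valid for all RKHS
can be substantially better than those in the family \eqref{eq:main1}.

\begin{corollary}\label{cor:complete}
For every algorithm there is a $P$ such that the regret term in \eqref{eq:main1}
is at most $R(N,d)+21Y^2$ for all $N$ and all $d\ge Y/c$. For every algorithm and
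every fixed $d<Y/c$ there is a $P$ such that the same holds for this $d$ and
all $N$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:3} with $\delta:=1$ in the first case and $\delta:=u$ in
the second, and let $P$ give mass $p_j$ to the point $j/\delta$. In both cases
$w=1/\delta$, so $\lceil\delta t\rceil/\delta\in[t,t+w]$.
\end{proof}

\section{Implications for the price of adaptation}\label{sec:price}

In deriving upper bounds from Theorem \ref{thm:1} we may assume
\begin{equation}\label{eq:range}
N^{-1/2}\le u\le N^{1/2},\quad\text{so that}\quad 1\le w\le t\le\sqrt N,
\end{equation}
provided we replace $9Y^2$ by $11Y^2$. Indeed, for larger $u$ the second
statement of the theorem gives the regret term $V(N,d)+4Y^2$. For smaller $u$ we
can increase $d$ until $u=N^{-1/2}$, where $V(N,d)\le2Y^2$.

\subsection*{An explicit regret term}

\begin{corollary}\label{cor:explicit}
For every RKHS and every $\epsilon\in(0,1]$ there is an algorithm which
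guarantees, whenever \eqref{eq:bounds} holds,
\begin{multline*}
\Loss_N\le\Loss_N(D)+V(N,d)+Y^2\ln^+\Bigl(\sqrt N\min(u,1/u)\Bigr)\\
+Y^2\Bigl((2+2\epsilon)\ln\ln(6N)+2\ln\frac1\epsilon+13\Bigr),
\end{multline*}
where $\ln^+:=\max(\ln,0)$.
\end{corollary}

\begin{proof}
Let $P$ have density $\epsilon\tau^{-1}(1+\ln\tau)^{-1-\epsilon}$ on
$[1,\infty)$. Under \eqref{eq:range},
\[
P([t,t+w])\ge\frac{\epsilon w}{2t(\ln(6N))^{1+\epsilon}},\qquad
(t/w)^2=\sqrt N\min(u,1/u).\qedhere
\]
\end{proof}

The $\ln^+$ term is largest, and equal to $\frac12Y^2\ln N$, when $cd=Y$.
Beyond that point it decreases as the norm grows.

\subsection*{Unknown norm}

For $m>0$ let $f_m(\tau):=\min(1,m^2/\tau^2)$, $\tau>0$. Its integral is $2m$.
If $m\ge N^{1/4}$, then $m^2/t^2\ge u$, so under \eqref{eq:range}
\begin{equation}\label{eq:fm}
\int_t^{t+w}f_m(\tau)\,\dd\tau\ge wf_m(2t)\ge\min(w,wu/4)\ge\frac14.
\end{equation}

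\begin{corollary}\label{cor:fixed}
For every $N$,
\[
\frac12\ln N-12\le\inf\,\sup_{d>0}\frac{R(N,d)-V(N,d)}{Y^2}\le\frac12\ln N+16,
\]
where the infimum is over all algorithms, which may depend on $N$.
\end{corollary}

\begin{proof}
For the upper bound let $P$ have density $f_m/(2m)$ with $m:=N^{1/4}$, and use
\eqref{eq:fm} and $2\ln8+11<16$. For the lower bound use Theorem \ref{thm:3} with
$\delta=1$. As $u$ runs over $[1,\sqrt N]$, the integer $\lceil t\rceil$ takes
$\lceil N^{1/4}\rceil$ values, and one of them has probability at most $N^{-1/4}$.
\end{proof}

\subsection*{Unknown horizon}

\begin{corollary}\label{cor:test}
For a non-decreasing function $\psi:\{1,2,\dots\}\to\R$ the following are
equivalent:
\begin{itemize}
\item[(a)] $\sum_{N=1}^\infty N^{-3/4}e^{-\psi(N)/2}<\infty$;
\item[(b)] for some algorithm, $R(N,d)-V(N,d)-Y^2\psi(N)$ is bounded above over
all $N$ and all $d>0$;
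\item[(c)] for some algorithm and some $d>0$, this difference is bounded above
over all $N$.
\end{itemize}
Under (a), the regret term $V(N,d)+Y^2(\psi(N)+C)$ is attained in every RKHS,
with $C$ depending only on $\psi$.
\end{corollary}

\begin{proof}
Assume (a). For $i\ge1$ the terms with $16^{i-1}<N\le16^i$ add up to at least
$\frac{15}{16}2^ie^{-\psi(16^i)/2}$. Hence
$f:=\sum_{i\ge0}e^{-\psi(16^i)/2}f_{2^{i+1}}$ has a finite integral $Z$. Let $P$
have density $f/Z$. If $16^i\le N<16^{i+1}$, then \eqref{eq:fm} with $m=2^{i+1}$
gives $P([t,t+w])\ge e^{-\psi(N)/2}/(4Z)$. This proves the last statement and (b).
Clearly (b) implies (c).

Assume (c), and apply Theorem \ref{thm:3} with $\delta:=\min(u,1)$. With
$\gamma:=\delta/\sqrt u$ we obtain
$e^{-\psi(N)/2}\le C'p_{\lceil\gamma N^{1/4}\rceil}$ for a constant $C'$.
For each $j$, the sum of $N^{-3/4}$ over the $N$ with
$\lceil\gamma N^{1/4}\rceil=j$ is at most $1+4/\gamma$, by comparison with an
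integral. So the series in (a) is at most $C'(1+4/\gamma)$.
\end{proof}

For example, the function equal to $\frac12\ln N+2\ln\ln N+3\ln\ln\ln N$ for
large $N$ is attainable for all $d$ at once. The function
$\frac12\ln N+2\ln\ln N$ is not attainable even for one $d$ known in advance.

It also follows that the coefficient of the first logarithm in \eqref{eq:main2}
cannot be lowered. To see this, take $Y=c=d=1$ and
$\Lambda:=\max(1,\min_{\|D\|\le1}\Loss_N(D))\le N$. A coefficient
$\kappa\in[0,1)$ would give
$R(N,1)\le V(N,1)+\frac\kappa2\ln N+O(\ln\ln N)$, contrary to
Corollary \ref{cor:test}.

\section{Some comparisons}\label{sec:comp}

The closest results are those of Vovk \cite{V05}, where $Y$ is known and
$c^2=\sup_x\kk(x,x)$ is finite. His Theorem 1 has the regret term
\[
2Y\sqrt{c^2+1}\,(d+Y)\sqrt N\ge V(N,d)+2Y^2\sqrt N.
\]
His Theorem 3, for separable $\F$ and $u$ not too small, has
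\[
2Ycd\sqrt{N+2}+\frac{c^2d^2}4+\frac32Y^2\ln N+O(Y^2).
\]
For $u\le\sqrt N$, Corollary \ref{cor:explicit} replaces $+\frac14c^2d^2$ by
$-c^2d^2$ and $\frac32$ by at most $\frac12+o(1)$, and both new coefficients are
optimal. The sharper form of his Theorem 3, stated with Kummer's function, is at
least $\inf_{a>0}(ad^2+Y^2N\ln(1+c^2/a))$. For $u=o(\sqrt N)$ this still exceeds
$V(N,d)$ by $(\frac12+o(1))c^2d^2$. His proof also shows that $\frac32$ can be
lowered to $\frac12+\epsilon$ at the cost of a term $(2-2\epsilon)Y^2\ln u$. So
for a fixed rule the coefficient $\frac12$ was nearly reached in \cite{V05},
although no logarithmic term was shown there to be necessary.

When $Y,c,d,N$ are all known, $V(N,d)$ is the exact minimax regret, and we do not
claim this as new. The standard analysis of the Vovk--Azoury--Warmuth algorithm
\cite{V01,AW,Forster}, whose kernel version is in \cite{GKV}, gives the regret
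term $ad^2+Y^2Nc^2/(a+c^2)$ for the regularization parameter $a$, and the
infimum over $a>0$ is $V(N,d)$. Merging these bounds over $a$ adds a term of about
$Y^2\ln(u\sqrt N)$. For $u\ge1$ this exceeds the corresponding term in
Corollary \ref{cor:explicit} by $2Y^2\ln u$, which is why we merge different
algorithms.

The main term $(\sqrt\Lambda+cd)^2$ of Theorem \ref{thm:2} is due to
Cesa-Bianchi, Long, and Warmuth \cite{CLW}, for gradient descent tuned with
$\Lambda$, $c$, and $d$. Theorem \ref{thm:2} is obtained by merging versions of
their algorithm. The bound in Theorem 2 of \cite{V05} exceeds this main term by at
least $2Y\sqrt\Lambda+c^2d^2$.

Adaptation to unknown ranges of the data and of the comparator under the square
loss was studied by Gerchinovitz \cite{G}, Gerchinovitz and Yu \cite{GY}, and Mayo,
Hadiji, and van Erven \cite{MHE}. These papers determine rates up to constant or
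logarithmic factors. We borrow from \cite{G,Cut,MHE} the device of clipping at the
largest label seen so far. General methods for unbounded comparators in Hilbert
space, such as \cite{MO}, multiply the leading term by the square root of a
logarithm. For particular kernels, such as Sobolev or Gaussian kernels, rates
better than $\sqrt N$ are possible \cite{RS,JGR,ZGGR}. Our subject is the regret
terms that hold for every kernel, and Theorem \ref{thm:3} says nothing about those
special cases.

For the logarithmic loss, attainable regret terms are described by the classical
inequalities of Kraft and Shtarkov \cite{Sh}. The question of which regret terms
are attainable is studied for other problems in \cite{Koolen,FRS}. Lower bounds
with random signs as labels and objects depending on the past signs appear in
\cite{RS,CQRZ}.

Three things are not settled here. For $cd<Y$, Corollary \ref{cor:complete}
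treats only one value of $d$ at a time. We do not show that \eqref{eq:main2} is
optimal to within an additive constant. Finally, we do not address computational
efficiency.

\section{Proof of Theorem \ref{thm:1}}\label{sec:p1}

Let $B_n:=\max_{i<n}|y_i|$ and $c_n:=\max_{i\le n}\sqrt{\kk(x_i,x_i)}$, with
$B_0=B_1=c_0=0$. Both are known to Predictor when he chooses $\mu_n$. Let $z_n$ be
the point of $[-B_n,B_n]$ nearest to $y_n$. An \emph{expert} is an algorithm whose
predictions $\nu_n$ lie in $[-B_n,B_n]$. With an expert we associate
\[
r_n:=z_n-\nu_n,\quad
L_n:=\sum_{i=1}^nr_i^2,\quad
S_n:=\sum_{i=1}^nr_i\kk_{x_i},\quad
W_n:=\sum_{i=1}^nr_i\nu_i.
\]
Note that $S_n=0$ if $c_n=0$, and that $S_n=0$ and $W_n=0$ if $B_n=0$. We set
$0/0:=0$.

\subsection*{Merging experts}

The first lemma is the Aggregating Algorithm with clipping; cf.\ \cite{MHE}.
We include the proof because the constants matter.

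\begin{lemma}\label{lem:merge}
Let a family of experts be indexed by a probability space $(\Xi,Q)$, with
$\nu_n^\xi$ measurable in $\xi$. There is an algorithm such that, for all $N$, all
positive $Y\ge B_{N+1}$, and all $J\subseteq\Xi$ with $Q(J)>0$,
\[
\Loss_N\le\sup_{\xi\in J}L_N^\xi+2Y^2\ln\frac1{Q(J)}+2Y^2.
\]
\end{lemma}

\begin{proof}
If $B_n=0$, set $\mu_n:=0$. Such rounds form an initial segment on which
$z_n=\mu_n=\nu_n^\xi=0$. Otherwise let $Q_n$ be the probability measure
proportional to $\exp(-L_{n-1}^\xi/(2B_n^2))\,Q(\dd\xi)$, and set
\begin{equation}\label{eq:mu}
I_n(z):=\int e^{-(z-\nu_n^\xi)^2/(2B_n^2)}\,Q_n(\dd\xi),\qquad
\mu_n:=\frac{B_n}2\ln\frac{I_n(B_n)}{I_n(-B_n)}.
\end{equation}
The ratio lies in $[e^{-2},e^2]$, so $|\mu_n|\le B_n$. The mixability of the
square loss \cite{HKW,V01} is the statement that
\begin{equation}\label{eq:mix}
(z-\mu_n)^2\le-2B_n^2\ln I_n(z),\qquad |z|\le B_n.
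\end{equation}
To check it, rescale so that $B_n=1$. The function
\[
\phi(z):=e^{(z-\mu_n)^2/2}I_n(z)
=\int e^{(z-\mu_n)(\nu_n^\xi-\mu_n)-(\nu_n^\xi-\mu_n)^2/2}\,Q_n(\dd\xi)
\]
is convex, and $\phi(1)=\phi(-1)$ by \eqref{eq:mu}. If $z=\pm1$ is random with
mean $\mu_n$, Hoeffding's lemma gives $\E\phi(z)\le1$. Hence $\phi\le1$ on $[-1,1]$.

For $B>0$ let $G_n(B):=-2B^2\ln\int\exp(-L_n^\xi/(2B^2))\,Q(\dd\xi)$. This is
non-decreasing in $B$ by the power mean inequality. By \eqref{eq:mix},
$(z_n-\mu_n)^2\le G_n(B_n)-G_{n-1}(B_n)$ when $B_n>0$. Induction on $N$ therefore
gives, for all positive $Y\ge B_N$,
\[
\sum_{n=1}^N(z_n-\mu_n)^2\le G_N(Y)\le\sup_{\xi\in J}L_N^\xi+2Y^2\ln\frac1{Q(J)}.
\]
If $y_n\ne z_n$, then $|y_n|=B_{n+1}$ and $|z_n|=B_n$, so
\[
(y_n-\mu_n)^2-(z_n-\mu_n)^2\le B_{n+1}^2-B_n^2+2B_n(B_{n+1}-B_n)
\le2(B_{n+1}^2-B_n^2).
\]
These differences add up to at most $2Y^2$.
\end{proof}

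\subsection*{An elementary inequality}

For $\eta=0$ and unclipped labels the next lemma is the inequality on which the
proof of Theorem 1 in \cite{V05} rests. The parameter $\eta$ will produce the term
$-c^2d^2$.

\begin{lemma}\label{lem:elem}
For every expert, every $\eta\in[0,1]$, and every $D$ with $\|D\|\le d$,
\[
(1-\eta^2)L_N\le\Loss_N(D)+2(1-\eta)\bigl(d\|S_N\|-W_N\bigr).
\]
\end{lemma}

\begin{proof}
Since $z_n$ is the projection of $y_n$ on an interval containing $\nu_n$, we have
$r_n(y_n-z_n)\ge0$. So $r_ny_n\ge r_nz_n=r_n^2+r_n\nu_n$, and
\begin{align*}
(y_n-D(x_n))^2&\ge2(1-\eta)r_n(y_n-D(x_n))-(1-\eta)^2r_n^2\\
&\ge(1-\eta^2)r_n^2-2(1-\eta)\bigl(r_nD(x_n)-r_n\nu_n\bigr).
\end{align*}
Sum over $n$ and use $\sum_nr_nD(x_n)=\langle D,S_N\rangle\le d\|S_N\|$.
\end{proof}

\subsection*{Shifted defensive forecasting}

When $Y=c=1$, the algorithm of large numbers of \cite{V05} keeps the vector
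$(S_n,W_n)$ near the origin. We keep it near a point $(0,b)$ instead. For $b>0$,
the \emph{expert with shift $b$} predicts $0$ if $B_n=0$. Otherwise it forms
\begin{equation}\label{eq:g}
g_n(\nu):=\frac{S_{n-1}(x_n)}{c_n^2}
+\Bigl(\frac{W_{n-1}}{B_n^2}-b-1\Bigr)\nu-\frac{\nu^3}{B_n^2}
\end{equation}
and takes as $\nu_n$ the smallest root of $g_n$ in $[-B_n,B_n]$. If there is no
root, it takes $B_n$ when $g_n$ is positive on this interval and $-B_n$ when $g_n$
is negative. In all cases
\begin{equation}\label{eq:defence}
r_ng_n(\nu_n)\le0.
\end{equation}
For fixed examples $\nu_n$ is a semialgebraic, hence Borel, function of $b$.

\begin{lemma}\label{lem:shift}
Under \eqref{eq:bounds}, the expert with shift $b$ satisfies
\[
d\|S_N\|-W_N\le Y^2\Bigl(\sqrt{(1+u^2)(N+b^2)}-b\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\Phi_n:=\|S_n\|^2/c_n^2+W_n^2/B_n^2-2bW_n$. We claim that
$\Phi_n-\Phi_{n-1}\le z_n^2$. This is trivial if $B_n=0$. Otherwise, since $c_n$
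and $B_n$ are non-decreasing and $\|\kk_{x_n}\|\le c_n$,
\[
\Phi_n-\Phi_{n-1}\le
2r_n\Bigl(\frac{S_{n-1}(x_n)}{c_n^2}+\frac{W_{n-1}\nu_n}{B_n^2}-b\nu_n\Bigr)
+r_n^2\Bigl(1+\frac{\nu_n^2}{B_n^2}\Bigr).
\]
Substituting $r_n^2=z_n^2-\nu_n^2-2r_n\nu_n$ turns the right-hand side into
\[
2r_ng_n(\nu_n)+(z_n^2-\nu_n^2)\Bigl(1+\frac{\nu_n^2}{B_n^2}\Bigr),
\]
which is at most $z_n^2$ by \eqref{eq:defence} and $z_n^2\le B_n^2$.

Thus $\Phi_N\le Y^2N$. As $c_N\le c$ and $B_N\le Y$, this gives
\[
\|S_N\|^2/c^2+(bY-W_N/Y)^2\le Y^2(N+b^2).
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
d\|S_N\|-W_N+bY^2&=cd\,\frac{\|S_N\|}c+Y\Bigl(bY-\frac{W_N}Y\Bigr)\\
&\le\sqrt{c^2d^2+Y^2}\;Y\sqrt{N+b^2}.\qedhere
\end{align*}
\end{proof}

\subsection*{Proof proper}

Apply Lemma \ref{lem:merge} to the following family. The expert that always
predicts $0$ has weight $1/2$. The experts with shifts $b=\tau^2$, $\tau>0$, have
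weights $\frac12P(\dd\tau)$. The zero expert has $L_N\le Y^2N$, so
\begin{equation}\label{eq:zero}
\Loss_N\le Y^2N+(2\ln2+2)Y^2\le Y^2(N+4).
\end{equation}
This is the second statement of the theorem, and it implies \eqref{eq:main1} when
$u\ge\sqrt N$.

Now let $u\le\sqrt N$, so that $t\ge1$. Put $J:=[t,t+w]$; we may assume $P(J)>0$.
Lemma \ref{lem:merge} and the first inequality in \eqref{eq:zero} give
\begin{equation}\label{eq:merged}
\Loss_N\le\sup_{\tau\in J}\min(L_N^\tau,Y^2N)+2Y^2\ln\frac1{P(J)}+(2\ln2+2)Y^2.
\end{equation}
Fix $\tau\in J$ and $b=\tau^2$. The identity
$(1+u^2)(N+b^2)=(u\sqrt N+b)^2+(ub-\sqrt N)^2$ and the equality $\sqrt N=ut^2$
show that
\[
\sqrt{(1+u^2)(N+b^2)}-b\le u\sqrt N+\frac K2,\qquad
K:=\frac{u^2(\tau-t)^2(\tau+t)^2}{u^2t^2+\tau^2}.
\]
Take $\eta:=u/\sqrt N=t^{-2}$. By Lemmas \ref{lem:elem} and \ref{lem:shift},
\begin{align*}
\min(L_N^\tau,Y^2N)&\le(1-\eta^2)L_N^\tau+\eta^2Y^2N\\
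&\le\Loss_N(D)+Y^2\Bigl((1-\eta)\bigl(2u\sqrt N+K\bigr)+u^2\Bigr)\\
&=\Loss_N(D)+V(N,d)+(1-\eta)KY^2.
\end{align*}
If $u\le1$, then $0\le u(\tau-t)\le1$, so $K\le(\tau+t)^2/\tau^2\le4$.
If $u\ge1$, then $0\le\tau-t\le1$, so
\[
(1-\eta)K\le(1-t^{-2})(2+t^{-1})^2\le4+4t^{-1}-3t^{-2}\le\frac{16}3.
\]
Since $16/3+2\ln2+2<9$, inequality \eqref{eq:main1} follows from
\eqref{eq:merged}.\qed

\section{Proof of Theorem \ref{thm:2}}\label{sec:p2}

For $\xi\in\R$ let $\eta:=1/(1+e^{-\xi})$, and let expert $\xi$ predict the point
$\nu_n$ of $[-B_n,B_n]$ nearest to $\eta S_{n-1}(x_n)/c_n^2$. This is a clipped
form of the gradient descent of \cite{CLW}. Since $z_n$ lies in the same interval,
$r_n\eta S_{n-1}(x_n)/c_n^2\le r_n\nu_n$. Therefore
\[
\eta\|S_n\|^2/c_n^2\le\eta\|S_{n-1}\|^2/c_{n-1}^2+2r_n\nu_n+\eta r_n^2,
\]
and summing gives $\eta\|S_N\|^2/c^2\le2W_N+\eta L_N$. It follows that
\[
2(d\|S_N\|-W_N)\le c^2d^2/\eta+\eta\|S_N\|^2/c^2-2W_N\le c^2d^2/\eta+\eta L_N.
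\]
Substituting this in Lemma \ref{lem:elem} and dividing by $1-\eta$, we get
\[
L_N\le\frac\Lambda{1-\eta}+\frac{c^2d^2}\eta
=\bigl(\sqrt\Lambda+cd\bigr)^2+2cd\sqrt\Lambda\,\bigl(\cosh(\xi-\xi^*)-1\bigr),
\]
where $\xi^*:=\ln(cd/\sqrt\Lambda)$. Let $\omega:=(1+cd\sqrt\Lambda/Y^2)^{-1/2}$
and $J:=[\xi^*-\omega,\xi^*+\omega]$. As $\omega\le1$, we have
$\cosh\omega-1\le\omega^2$, so the last term is at most $2Y^2$ for $\xi\in J$.
Let $Q$ have density $\frac12(1+|\xi|)^{-2}$. Then
$Q(J)\ge\omega(2+|\xi^*|)^{-2}$, and Lemma \ref{lem:merge} gives
\eqref{eq:main2}.\qed

\section{Proof of Theorem \ref{thm:3}}\label{sec:p3}

By rescaling the objects and labels we may assume $Y=c=1$. We identify prediction
rules with vectors in $\ell^2$. Fix the algorithm and $\delta$. For $\eta\in(0,1]$
put
\[
\Delta(N,\eta):=R(N,\eta\sqrt N)-V(N,\eta\sqrt N)
=R(N,\eta\sqrt N)-(2\eta-\eta^2)N
\]
and $\Delta(0,\eta):=0$. The value $+\infty$ is allowed.

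The idea is as follows. With orthonormal objects $\ee_n$, Reality can make the rule
$\eta\sum_ny_n\ee_n$ gain $2\eta-\eta^2$ per round, for all $\eta$ at once. If each
object is tilted slightly towards the current value of this sum, the rule loses
only a constant in total. However, its value at the new object now has a part that
could be predicted by someone who knew $\eta$. Predictor must therefore guess
$\eta$, and he pays the length of a code for it.

\subsection*{Orthogonal objects}

The first lemma is the argument of \cite{CLW} and \cite{V05}, applied to a single
round.

\begin{lemma}\label{lem:mono}
$\Delta(N,\eta)$ is non-decreasing in $N$. In particular, it is non-negative.
\end{lemma}

\begin{proof}
Take any $N$ examples and any $D$ with $\|D\|^2\le\eta^2N$. Let $x_{N+1}$ be a unit
vector orthogonal to $D,x_1,\dots,x_N$, and choose $y_{N+1}=\pm1$ with
$y_{N+1}\mu_{N+1}\le0$. The rule $D+\eta y_{N+1}x_{N+1}$ has squared norm at most
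$\eta^2(N+1)$ and agrees with $D$ on the old objects. On the new round it loses
$(1-\eta)^2$, while the algorithm loses at least $1$.
\end{proof}

\subsection*{Tilted objects}

Let $\ee_1,\ee_2,\dots$ be orthonormal, and put
\[
\rho_n:=\frac1{\delta\sqrt n},\qquad h_n:=\sqrt{(n-1)\rho_n}.
\]
Given labels $y_n\in\{-1,1\}$, define
\begin{equation}\label{eq:objects}
v_n:=\sum_{i=1}^n\sqrt{1+\rho_i}\;y_i\ee_i,\qquad
x_n:=\frac{\ee_n}{\sqrt{1+\rho_n}}+h_n\frac{v_{n-1}}{\|v_{n-1}\|^2},
\end{equation}
where the last term is absent for $n=1$. The object $x_n$ depends only on
$y_1,\dots,y_{n-1}$. Since $\rho_n$ decreases,
$\|v_{n-1}\|^2\ge(n-1)(1+\rho_n)$, and so $\|x_n\|\le1$. The norm $\|v_n\|$ does
not depend on the labels, and
\begin{equation}\label{eq:v}
n\le\|v_n\|^2\le n+2\sqrt n/\delta,\qquad
\langle v_n,x_i\rangle=y_i+h_i\quad(i\le n).
\end{equation}
Let $T_n:=\sum_{i\le n}h_iy_i$ and $H_n:=\sum_{i\le n}h_i^2$. For $i\le n$ we have
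$(i-1)/(\delta\sqrt n)\le h_i^2\le\sqrt{i-1}/\delta$, whence
\begin{equation}\label{eq:H}
\frac{(n-1)^{3/2}}{2\delta}\le H_n\le\frac{2n^{3/2}}{3\delta},\qquad
\sum_{i=1}^nh_i^4\le\frac{n^2}{2\delta^2}.
\end{equation}

Run the algorithm on the objects \eqref{eq:objects}, and let $\E$ denote
expectation when the labels are independent and uniform on $\{-1,1\}$. Since
$\cosh\mu\le e^{\mu^2/2}$, the process
\[
M_n:=\exp\frac{n-\Loss_n}2=\prod_{i=1}^ne^{y_i\mu_i-\mu_i^2/2}
\]
is a positive supermartingale with $M_0=1$.

\subsection*{Change of measure}

With a real number $s\ge16$ we associate the constants
\begin{equation}\label{eq:s}
\eta:=\frac{\delta^2}{s^2},\qquad
n:=\Bigl\lfloor\frac{s^4}{\delta^2}\Bigr\rfloor,\qquad
\alpha:=\frac{\eta\sqrt n}{\|v_n\|},\qquad
\theta:=\alpha(1-\alpha).
\end{equation}
They satisfy
\begin{equation}\label{eq:est}
\eta\sqrt n\le\delta,\qquad
0<\theta\le\alpha\le\eta,\qquad
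\eta-\alpha\le\frac1n,\qquad
\eta\sqrt{H_n}\ge\frac s2.
\end{equation}
The first two are immediate. For the third, \eqref{eq:v} gives
$\alpha\ge\eta(1+2/(\delta\sqrt n))^{-1/2}\ge\eta-\eta/(\delta\sqrt n)$.
The fourth follows from \eqref{eq:H} and $n-1\ge0.99s^4/\delta^2$.

Let $\Prob_s$ be the distribution under which the labels are independent and
$y_i$ takes the value $y=\pm1$ with probability
$e^{\theta h_iy}/(2\cosh(\theta h_i))$.

\begin{lemma}\label{lem:change}
For every event $A$ determined by $y_1,\dots,y_n$,
\[
\E(M_n\mathbf 1_A)\ge e^{-2-\Delta(n,\eta)/2}\,\Prob_s(A).
\]
\end{lemma}

\begin{proof}
We may assume that $\Delta:=\Delta(n,\eta)$ is finite. The rule $D:=\alpha v_n$
has norm $\eta\sqrt n$, and by \eqref{eq:v}
\[
\Loss_n(D)=\sum_{i=1}^n\bigl((1-\alpha)y_i-\alpha h_i\bigr)^2
=(1-\alpha)^2n-2\theta T_n+\alpha^2H_n.
\]
For every sequence of labels, $\Loss_n\le\Loss_n(D)+n-(1-\eta)^2n+\Delta$. Hence
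\[
2\ln M_n\ge2\theta T_n-\alpha^2H_n-\bigl((1-\alpha)^2-(1-\eta)^2\bigr)n-\Delta.
\]
By \eqref{eq:H}, \eqref{eq:est}, and $\ln\cosh z\ge z^2/2-z^4/12$,
\begin{align*}
\bigl((1-\alpha)^2-(1-\eta)^2\bigr)n&\le2(\eta-\alpha)n\le2,\\
(\alpha^2-\theta^2)H_n&\le2\eta^3H_n\le4/3,\\
\theta^2H_n-2\sum_{i=1}^n\ln\cosh(\theta h_i)
&\le\frac{\eta^4}6\sum_{i=1}^nh_i^4\le1/12.
\end{align*}
The three constants add up to less than $4$. Therefore
\[
M_n\ge e^{-2-\Delta/2}\prod_{i=1}^n\frac{e^{\theta h_iy_i}}{\cosh(\theta h_i)}.
\]
The product is the density of $(y_1,\dots,y_n)$ under $\Prob_s$ with respect to
the uniform distribution.
\end{proof}

\subsection*{Kraft's inequality}

Different values of $s$ come with different horizons. We therefore need a test
that recognizes $\Prob_s$ by its own horizon and is unlikely to have stopped
earlier.

\begin{lemma}\label{lem:kraft}
Let $s_1\ge16$ and $s_{l+1}\ge s_l+16$ for $l=1,\dots,m-1$. Let $\eta_l$ and $n_l$
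correspond to $s_l$ by \eqref{eq:s}. Then
\[
\sum_{l=1}^me^{-\Delta(n_l,\eta_l)/2}\le16.
\]
\end{lemma}

\begin{proof}
Define
\[
U_l:=\Bigl\{T_{n_l}\ge\eta_lH_{n_l}-3\sqrt{H_{n_l}}\Bigr\},\qquad
A_l:=U_l\setminus\bigcup_{k<l}U_k.
\]
The events $A_l$ are disjoint. Since $n_1\le\dots\le n_m$, the event $A_l$ is
determined by the first $n_l$ labels.

Fix $l$, and write $s,\eta,n,\theta$ for the constants with index $l$. Under
$\Prob_s$ the label $y_i$ has mean $\tanh(\theta h_i)\le\eta h_i$. So for every
$N$ the sum $T_N$ has mean at most $\eta H_N$ and variance at most $H_N$.

We first show that $U_l$ is likely. By \eqref{eq:est},
$\eta-\theta=\eta-\alpha+\alpha^2\le2/n$ and
$\theta^3h_i^2\le\eta^3\sqrt n/\delta\le1/n$ for $i\le n$. As
$\tanh z\ge z-z^3/3$ for $z\ge0$, the mean of $T_n$ is at least
$(\eta-3/n)H_n$. Moreover $3H_n/n\le\sqrt{H_n}$, by \eqref{eq:H} and
$\delta\sqrt n\ge6$. Outside $U_l$, then, $T_n$ is more than $2\sqrt{H_n}$ below its
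mean, and Chebyshev's inequality gives $\Prob_s(U_l)\ge3/4$.

Next let $k<l$. By \eqref{eq:est},
\[
(\eta_k-\eta)\sqrt{H_{n_k}}\ge\frac{s_k}2\Bigl(1-\frac{s_k^2}{s^2}\Bigr)
\ge\frac38\min(s_k,s-s_k)\ge6\min(k,l-k).
\]
The middle inequality holds because $1-s_k^2/s^2\ge3/4$ if $s_k\le s/2$, and
$s_k(s+s_k)/s^2\ge3/4$ otherwise. Chebyshev's inequality now gives
$\Prob_s(U_k)\le(6\min(k,l-k)-3)^{-2}$. Consequently
\[
\Prob_s(A_l)\ge\frac34-2\sum_{i=1}^\infty\frac1{(6i-3)^2}
=\frac34-\frac{\pi^2}{36}>0.47.
\]

Let $\sigma$ be the stopping time equal to $n_l$ on $A_l$ and to $n_m$ outside
$\bigcup_lA_l$. By optional stopping and Lemma \ref{lem:change},
\[
1\ge\E M_\sigma\ge\sum_{l=1}^m\E(M_{n_l}\mathbf 1_{A_l})
\ge0.47e^{-2}\sum_{l=1}^me^{-\Delta(n_l,\eta_l)/2}.
\]
It remains to note that $e^2/0.47<16$.
\end{proof}

\subsection*{Proof proper}

For $j\ge1$ let $E_j$ be the infimum of $R(N,d)-V(N,d)$ over all pairs $(N,d)$
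with $d\ge\delta$ and $\lceil\delta t\rceil=j$. By Lemma \ref{lem:mono} and the
monotonicity of $R$ in $d$, we have $E_j\ge0$.

Consider finitely many integers $j\ge17$ from one residue class modulo $17$. For
each of them take any pair $(N,d)$ as above, and put $s:=\delta t\in(j-1,j]$.
These values of $s$ exceed $16$ and are more than $16$ apart. The constants
\eqref{eq:s} satisfy
\[
\eta=t^{-2}=d/\sqrt N,\qquad n\le\delta^2/\eta^2\le d^2/\eta^2=N.
\]
So Lemma \ref{lem:mono} gives $R(N,d)-V(N,d)=\Delta(N,\eta)\ge\Delta(n,\eta)$.
Apply Lemma \ref{lem:kraft} and take the supremum over the pairs and over the
finite sets. We find that the sum of $e^{-E_j/2}$ over the $j\ge17$ in one residue
class is at most $16$. Therefore
\[
\sum_{j=1}^\infty e^{-E_j/2}\le16+17\cdot16=288.
\]
Choose a probability distribution with $p_j\ge e^{-E_j/2}/288$ for all $j$. Then
$E_j\ge2\ln(1/p_j)-2\ln288$, which implies \eqref{eq:main3} because
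$2\ln288<12$.\qed

\section{The algorithms}\label{sec:alg}

We finish by collecting the steps of \S\ref{sec:p1}. The RKHS enters only through
its kernel.

\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textsc{An algorithm achieving \eqref{eq:main1}}\\
\textbf{Parameters:} the kernel $\kk$ and the prior $P$\\
\>Give weight $\frac12$ to the zero expert and $\frac12P(\dd\tau)$ to the experts $\tau>0$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Read $x_n$ and update $B_n$ and $c_n$.\\
\>\>If $B_n=0$, set $\mu_n$ and all $\nu_n^\tau$ to $0$. Otherwise:\\
\>\>\>for each $\tau$, compute $S_{n-1}(x_n)=\sum_{i<n}r_i^\tau\kk(x_i,x_n)$ and $W_{n-1}$;\\
\>\>\>for each $\tau$, obtain $\nu_n^\tau$ from the cubic \eqref{eq:g} with $b=\tau^2$;\\
\>\>\>compute $\mu_n$ by \eqref{eq:mu}.\\
\>\>Output $\mu_n$.\\
\>\>Read $y_n$, clip it to $z_n\in[-B_n,B_n]$, and set $r_n^\tau:=z_n-\nu_n^\tau$.\\
\>END FOR.
\end{tabbing}
For \eqref{eq:main2}, use the experts and the weights of \S\ref{sec:p2} instead.

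\begin{thebibliography}{99}

\bibitem{ACG} P.~Auer, N.~Cesa-Bianchi, and C.~Gentile. Adaptive and
self-confident on-line learning algorithms. \emph{Journal of Computer and System
Sciences}, 64:48--75, 2002.

\bibitem{AW} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line
density estimation with the exponential family of distributions.
\emph{Machine Learning}, 43:211--246, 2001.

\bibitem{CLW} N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic
loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Transactions on Neural Networks}, 7:604--619, 1996.

\bibitem{CQRZ} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized
martingales and uniform regret bounds for linear regression.
arXiv:2605.01628, 2026.

\bibitem{Cut} A.~Cutkosky. Artificial constraints and Lipschitz hints for
unconstrained online learning. arXiv:1902.09013, 2019.

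\bibitem{Forster} J.~Forster. On relative loss bounds in generalized linear
regression. In \emph{Fundamentals of Computation Theory}, 1999.

\bibitem{FRS} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning.
arXiv:1508.05170, 2015.

\bibitem{GKV} A.~Gammerman, Y.~Kalnishkan, and V.~Vovk. On-line prediction with
kernels and the complexity approximation principle. In \emph{Uncertainty in
Artificial Intelligence}, 2004.

\bibitem{G} S.~Gerchinovitz. Sparsity regret bounds for individual sequences in
online linear regression. In \emph{Conference on Learning Theory}, 2011.

\bibitem{GY} S.~Gerchinovitz and J.~Y. Yu. Adaptive and optimal online linear
regression on $\ell^1$-balls. arXiv:1105.4042, 2011.

\bibitem{HKW} D.~Haussler, J.~Kivinen, and M.~K. Warmuth. Sequential prediction of
individual sequences under general loss functions. \emph{IEEE Transactions on
Information Theory}, 44:1906--1925, 1998.

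\bibitem{JGR} R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi. Efficient online learning
with kernels for adversarial large scale problems. arXiv:1902.09917, 2019.

\bibitem{Koolen} W.~M. Koolen. The Pareto regret frontier. In \emph{Advances in
Neural Information Processing Systems}, 2013.

\bibitem{MHE} J.~J. Mayo, H.~Hadiji, and T.~van Erven. Scale-free unconstrained
online learning for curved losses. In \emph{Conference on Learning Theory}, 2022.
arXiv:2202.05630.

\bibitem{MO} H.~B. McMahan and F.~Orabona. Unconstrained online linear learning in
Hilbert spaces: minimax algorithms and normal approximations.
arXiv:1403.0628, 2014.

\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online non-parametric regression.
In \emph{Conference on Learning Theory}, 2014.

\bibitem{Sh} Yu.~M. Shtarkov. Universal sequential coding of single messages.
\emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{V01} V.~Vovk. Competitive on-line statistics. \emph{International
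Statistical Review}, 69:213--248, 2001.

\bibitem{V05} V.~Vovk. On-line regression competitive with reproducing kernel
Hilbert spaces. arXiv:cs/0511058, 2005 (theorem numbers refer to the second
version).

\bibitem{VTS} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting.
In \emph{Artificial Intelligence and Statistics}, 2005.

\bibitem{ZGGR} O.~Zadorozhnyi, P.~Gaillard, S.~Gerchinovitz, and A.~Rudi. Online
nonparametric regression with Sobolev kernels. arXiv preprint, 2021.

\end{thebibliography}
\end{document}
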